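# Non-Stationary Submodular Bandits via Self-Financing Replays

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit submodular maximization, a learner picks $k$ of $K$ items each round, sees only the value of the chosen set, and competes with an $\alpha$-fraction of the best set. In the *non-stationary* version, the comparator may use a different set on each of $S$ intervals. We give an efficient algorithm with $\alpha$-regret $\tilde O(kK^{1/3}S^{1/3}T^{2/3})$ for every $S$ at once, where $\alpha\ge 1-1/e$ is the greedy ratio. The rewards are chosen by an oblivious adversary and may change in every round.

The result follows from a black-box reduction. Any bandit learner with high-probability static $\alpha$-regret $CT^p$, where $1/2\le p<1$, can be turned into one with $\alpha$-regret $\tilde O(CS^{1-p}T^p)$ for all $S$. This is optimal up to logarithms whenever the static rate is. The reduction also gives parameter-free dynamic regret bounds for combinatorial bandits that have only an approximation oracle.

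## 1 Introduction

In a combinatorial bandit problem, the learner repeatedly selects a structured object, such as a slate of advertisements or a placement of sensors, and observes its reward. The offline problem is often NP-hard, so performance is measured by *$\alpha$-regret*, the shortfall from an $\alpha$-fraction of the optimum. For monotone submodular rewards, Streeter and Golovin (2008) obtained $(1-1/e)$-regret of order $T^{2/3}$ against the best fixed set.

A fixed set is a weak comparator when rewards change. If the comparator may change between $S$ intervals, a learner who is told those intervals gets regret $S^{1/3}T^{2/3}$ by restarting. Matsuoka et al. (2021) track a moving comparator under full information. The bandit bounds that we know of have an exponent of $T$ above $2/3$ even for a fixed comparator (Si Salem et al., 2024; Pedramfar and Aggarwal, 2024).

**Question #1.** *Can bandit submodular maximization attain the rate $S^{1/3}T^{2/3}$ without knowing $S$?*

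A similar gap appears for other approximate learners. For semi-bandits, Chen et al. (2021) obtain near-optimal parameter-free bounds only for linear rewards and an exact oracle. The reductions of Wei and Luo (2021) and Wang (2022) concern exact regret. They also measure change in the *rewards*, so they give no guarantee when the rewards change substantially in every round.

**Question #2.** *Can an arbitrary static $\alpha$-regret learner be made to track a comparator with an unknown number of switches?*

We answer both questions positively, provided the static guarantee holds with high probability.

Our starting point is the work of Suk and Agarwal (2024) on Borda dueling bandits. They showed that a learner who pays $T^{2/3}$ for exploration need not know the right exploration rate. It can launch short *replays* at random, let each explore at the rate suited to its own length, and calibrate the launch probabilities to their cost. In their setting, a replay can certify a significant change, which justifies a restart.

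That certificate is unavailable here. A replay can outperform the current learner although the comparator has not moved. We therefore turn each successful replay into extra reward, use part of that reward to fund a longer replay, and restart only when the winnings cover the cost of restarting. Paying for adaptation with accumulated gains has precedents for $K$-armed bandits (Qian and Wei, 2026; Zhang, 2026). Appendix E compares these works with ours.

### 1.1 Tabular Summary of Contributions

Here $L$ counts stationary pieces and $V_T$ is the total variation. Dimensions and logarithms are omitted.

| | Model | Regret bound | Adapts to unknown change? |
|---|---|---|---|
| **Submodular, bandit feedback** | | | |
| Streeter and Golovin (2008) | adversarial | $T^{2/3}$, for $S=1$ | – |
| Theorem 2 | adversarial | $S^{1/3}T^{2/3}$ | Yes |
| **Robust offline algorithm** | | | |
| Nie et al. (2023) | stationary | $T^{2/3}$ | – |
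| Theorem 4(a) | stochastic | $L^{1/3}T^{2/3}$ and $V_T^{1/4}T^{3/4}+T^{2/3}$ | Yes |
| **Semi-bandit feedback** | | | |
| Chen et al. (2021) | approximation oracle | $V_T^{1/3}T^{2/3}$ | No |
| Chen et al. (2021) | linear, exact oracle | $\sqrt{LT}$ and $V_T^{1/3}T^{2/3}+\sqrt T$ | Yes |
| Theorem 4(b) | nonlinear, approximation oracle | $\sqrt{LT}$ and $V_T^{1/3}T^{2/3}+\sqrt T$ | Yes |
| **Reductions** | | | |
| Wei and Luo (2021) | stochastic, $\alpha=1$ | $L^{1-p}T^p$ | Yes |
| Theorem 3 | adversarial, any $\alpha$ | $S^{1-p}T^p$ | Yes |

## 2 Setup: Non-Stationary Bandits with Approximate Benchmarks

Let $\mathcal A$ be a finite action set and $T\ge2$ the horizon. Before play, the environment chooses one law for each round from a known family. Outcomes $\omega_1,\dots,\omega_T$ are drawn independently from these laws. Degenerate laws give the usual oblivious adversary.

At round $t$ the learner plays $A_t$, earns $r(A_t,\omega_t)\in[0,1]$, and sees feedback $o(A_t,\omega_t)$, which includes the reward. Write $f_t(a)=\mathbb E\,r(a,\omega_t)$. For $\alpha\in(0,1]$ and $S\in[T]$, the **switching $\alpha$-regret** is
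$$
\mathrm{Reg}_\alpha(S)=\max_{I_1,\dots,I_S}\ \sum_{s=1}^S\alpha\max_{a}\sum_{t\in I_s}f_t(a)\;-\;\sum_{t=1}^Tf_t(A_t),
$$
where the maximum is over partitions of $[T]$ into $S$ intervals. The case $S=1$ is static regret. The case $S=T$ is the **dynamic $\alpha$-regret**, written $\mathrm{DReg}_\alpha$.

A **rate function** is a concave $R:[0,\infty)\to[0,\infty)$ such that $R(0)=0$, $R(1)\ge1$, and $R(x)/\sqrt x$ is nondecreasing. The main example is $Cx^p$ with $C\ge1$ and $1/2\le p<1$. Every rate function satisfies
$$
\sqrt c\,R(x)\le R(cx)\le cR(x)\qquad(c\ge1).\tag{1}
$$

Fix $\delta\in(0,1)$ and put $\delta_0=\delta/(16T^5)$. The notation $\tilde O$ hides powers of logarithms of $T$, $1/\delta$ and the problem dimensions.

### 2.1 Non-Stationarity Measures

- $L$ is one plus the number of changes in the outcome law.
- $V_T=\sum_{t<T}\max_a|f_{t+1}(a)-f_t(a)|$. We write $V_I$ for the same sum over pairs $t,t+1$ inside an interval $I$.
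- $\tilde L$ is the least number of intervals in a partition of $[T]$ such that each interval $I$ has an action $a$ with $\sum_{t\in I}(\max_{a'}f_t(a')-f_t(a))\le R(|I|)$.

The last measure is modeled on the significant shifts of Suk and Kpotufe (2022) and Suk and Agarwal (2024). It exceeds the number of best-action switches by at most one, and $\tilde L\le L$.

## 3 Dynamic Regret Lower Bounds

The standard concatenation argument identifies the target rate.

**Proposition 1.** *Let $S$ divide $T$. Suppose that, under some prior on environments of length $T/S$, every learner has expected static $\alpha$-regret at least $\underline R$. Then every learner, even one that knows $S$, has $\mathbb E\,\mathrm{Reg}_\alpha(S)\ge S\underline R$ in some environment.*

So if $R$ is the optimal static rate, the best possible switching rate is $S\,R(T/S)$.

Obliviousness is necessary for a general result. Against an adaptive adversary, no $K$-armed bandit algorithm has switching regret $\tilde O(\sqrt{SKT})$ for all $S$ simultaneously (Marinov and Zimmert, 2021).

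## 4 Dynamic Regret Upper Bounds

None of the algorithms below is given $S$, $L$, $\tilde L$ or $V_T$.

### 4.1 Submodular Bandits

**Theorem 2.** *Let the actions be the subsets of $[K]$ of size at most $k\le K$, and let each $f_t:2^{[K]}\to[0,1]$ be monotone and submodular. Put $\alpha=1-(1-1/k)^k$. There is a polynomial-time algorithm that observes only its rewards and, with probability at least $1-\delta$, satisfies*
$$
\mathrm{Reg}_\alpha(S)\le\tilde O\big(kK^{1/3}S^{1/3}T^{2/3}\big)\qquad\text{for all }S\in[T].
$$
*On the same event, with $\tilde L$ defined by $R(x)=kK^{1/3}x^{2/3}$,*
$$
\mathrm{DReg}_\alpha\le\tilde O\Big(\min\big\{kK^{1/3}\tilde L^{1/3}T^{2/3},\ k^{3/4}K^{1/4}V_T^{1/4}T^{3/4}+kK^{1/3}T^{2/3}\big\}\Big).
$$

### 4.2 General Adversarial Problems

A *base learner* is a family of algorithms $\mathsf B(m)$, one for each horizon $m\in[T]$.

**Theorem 3.** *Let $R$ be a rate function. Suppose that for all $m'\le m\le T$, every environment of length $m'$, and every action $a$, the actions $a_t$ of $\mathsf B(m)$ satisfy*
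$$
\mathbb P\Big(\sum_{t\le m'}\big(\alpha f_t(a)-f_t(a_t)\big)>R(m)\Big)\le\delta_0 .
$$
*Then for each $S$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$
\mathrm{Reg}_\alpha(S)\le O\big(\log^7(T/\delta)\big)\cdot S\,R(T/S).
$$

The implied constant is universal. Running the algorithm with $\delta/T$ gives the bound for all $S$ on a single event.

### 4.3 Stochastic Problems with an Offline Approximation

Some base learners work only in nearly stationary environments. We treat two standard cases.

**Robust offline algorithms** (following Nie et al., 2023). An offline algorithm makes at most $N$ value queries to feasible actions. For every $\eta>0$ and every possible mean reward function $f$, if all answers are within $\eta$ of $f$, it returns an action of value at least $\alpha\max f-\beta\eta$. Here $\beta\ge1$.

**Semi-bandits** (following Chen et al., 2013). Outcomes lie in $[0,1]^K$ and have means $\mu_t$. Actions are sets of at most $k\le K$ coordinates, and the learner sees those coordinates and its reward. We have $f_t(a)=F(a,\mu_t)$, where $F(a,\cdot)$ is nondecreasing and
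$$
|F(a,\mu)-F(a,\mu')|\le\beta\sum_{i\in a}|\mu_i-\mu_i'|,\qquad\beta\ge1/k .
$$
Given any $\mu$, an oracle returns an $\alpha$-approximate maximizer of $F(\cdot,\mu)$. In this model, variation is measured with $\|\mu_{t+1}-\mu_t\|_\infty$.

**Theorem 4.** *With suitable base learners, Algorithm 2 satisfies the following with probability at least $1-\delta$.*

*(a) Given a robust offline algorithm and reward feedback only,*
$$
\mathrm{DReg}_\alpha\le\tilde O\Big(\min\big\{(\beta^2NL)^{1/3}T^{2/3},\ (\beta^3NV_T)^{1/4}T^{3/4}+(\beta^2N)^{1/3}T^{2/3}\big\}\Big).
$$

*(b) In the semi-bandit model,*
$$
\mathrm{DReg}_\alpha\le\tilde O\Big(\beta\min\big\{\sqrt{kKLT},\ (k^2KV_T)^{1/3}T^{2/3}+\sqrt{kKT}\big\}\Big).
$$

## 5 A Unified View of Approximate and Switching Benchmarks

These results are instances of one statement, which involves neither $\alpha$ nor a comparator. A **benchmark** is a deterministic sequence $b_1,\dots,b_T\in[0,1]$, unknown to the learner.

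**Definition 1.** An interval $I$ is **admissible** for $b$ if the following holds for all $m'\le m\le T$ and all deterministic rounds $t_1<\dots<t_{m'}$ in $I$. When $\mathsf B(m)$ is run on these rounds alone, its actions $a_1,\dots,a_{m'}$ satisfy
$$
\mathbb P\Big(\sum_{i\le m'}\big(b_{t_i}-f_{t_i}(a_i)\big)>R(m)\Big)\le\delta_0 .
$$

**Theorem 5.** *Fix a rate function $R$, a benchmark $b$, and a partition of $[T]$ into $S$ admissible intervals. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$
\sum_{t=1}^T\big(b_t-f_t(A_t)\big)\le O\big(\log^7(T/\delta)\big)\cdot S\,R(T/S).
$$
*The algorithm depends only on $\mathsf B$, $R$, $T$ and $\delta$.*

We call the intervals of this partition **segments**.

## 6 Algorithmic Design

Set
$$
H=\lceil\log_2T\rceil+1,\qquad\iota=\ln(1/\delta_0),\qquad\rho=\frac1{64H^3},\qquad\theta=\frac1{2H}.
$$
For each **level** $j\in\{0,\dots,H-1\}$, define the real number $m_j$ by $R(m_j)=2^jR(1)$, and put
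$$
\bar m_j=\min\{\lfloor m_j\rfloor,T\},\qquad\varepsilon_j=\frac{2\sqrt\iota\,R(m_j)}{\rho}=2^j\varepsilon_0,\qquad g_j=16H\varepsilon_j .
$$

Each copy of the base learner always *holds* its next action. To *train* a copy, we play that action, give it the feedback, and ask it for a new action. We may also play the held action without informing the copy.

### 6.1 One Block: An Incumbent and Its Replays

A block of rank $n$ has an **incumbent**, whose held action is $a_t^\circ$. Each level $j\le n$ is either vacant or occupied by one **replay**. A replay keeps a score $Z$, which estimates its cumulative advantage over the incumbent. Replays are launched by **tokens**.

**Algorithm 1: Block($n$).** Start a fresh $\mathsf B(\bar m_n)$ as the incumbent. Make all levels vacant and set the winnings $\Gamma=0$. For at most $\bar m_n$ rounds $t$, do the following.

1. **Draw a label**, independently of everything else. It is *train-$\circ$* with probability $\rho$. For each $j<H$, it is *train-$j$* with probability $\rho$ and *bet-$j$* with probability $\theta$. Otherwise it is blank.
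2. **Play.**
   - On train-$\circ$, train the incumbent.
   - On train-$j$ with level $j$ occupied, train that replay.
   - On bet-$j$ with level $j$ occupied, play that replay's held action with probability $x_t=\max\{Z,0\}/g_j$.
   - In all other cases, play $a_t^\circ$.
3. **Score.** Let $r_t$ be the reward. On train-$j$, add $r_t/\rho$ to the score of the level-$j$ replay, if there is one. On train-$\circ$, subtract $r_t/\rho$ from every score.
4. **Close replays.** A level-$j$ replay with $Z\ge g_j$ *wins*: remove it, add $2^j$ to $\Gamma$, and send a token to level $j+1$. Remove any other level-$j$ replay that has $Z\le-3Hg_j$ or has lasted $\bar m_j$ rounds.
5. **Deposit.** For each $j\le n$, draw $B^n_{t,j}\sim\mathrm{Bernoulli}(2^{n-j}/m_n)$. If it equals one, send a token to level $j$.
6. **Process tokens** one at a time, from low levels to high.
   - A token arriving at a vacant level $j$ launches a fresh $\mathsf B(\bar m_j)$ with $Z=0$, whose first round is $t+1$.
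   - A token arriving at an occupied level $j$ causes a *collision*: remove the occupant and send one token to level $j+1$.
   - Tokens sent above level $n$ are discarded.
7. **Alarm.** If $\Gamma\ge7\iota2^n$, end the block with an alarm.

### 6.2 Non-Stationary Meta-Algorithm

**Algorithm 2.** Run Block(0), Block(1), and so on. After an alarm, start again from Block(0). Stop at round $T$.

Each pass starting from Block(0) is an **episode**. The algorithm stores at most $H+1$ copies of the base learner and trains at most one per round.

**The launch rate.** For $R(x)=Cx^{2/3}$, replays of length $m$ are deposited in a block of length $M$ at rate $m^{-2/3}M^{-1/3}$. Suk and Agarwal (2024) use $m^{-1/3}M^{-2/3}$, with $M$ the age of the episode. Our rate is higher because we must accumulate winnings, whereas they need only detect a change.

## 7 Challenges of the Regret Analysis

**Alarms need not indicate switches.** We cannot bound the number of episodes in terms of $S$. We show instead that an episode which lies inside one segment and ends in an alarm has nonpositive regret.

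**Replays can be worse than the incumbent.** The incumbent may be beating the benchmark, or a replay may outlive its segment. A replay therefore receives a very small training share and is removed if it falls too far behind. It receives the larger betting share only while it is ahead. As a result, one win pays for $2H$ replays of the same level.

**A short win is too small to justify a restart.** Wins must fund successively longer replays, and this chain must survive fluctuations in the incumbent's regret. We decompose each rise of that regret recursively. A slow rise offers many rounds in which to deposit a large token. A fast rise contains two smaller rises, and a token produced in either one is promoted before the larger rise ends.

**The incumbent must not react to the schedule.** It is trained on a random set of rounds that is independent of all replays. Its regret path is then independent of the deposits. This step uses obliviousness.

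## 8 Conclusion and Future Questions

For bandit problems with a high-probability static guarantee at a rate of at least $\sqrt T$, not knowing the comparator's switches costs only logarithmic factors. This holds for approximate benchmarks and oblivious adversaries.

We do not claim that the static rates behind Theorems 2 and 4 are optimal for every problem they cover. Any better rate function would carry over through Theorem 5. The factor $\log^7(T/\delta)$ is probably loose. We also leave open base learners with guarantees only in expectation, and problems in which the learner does not see its own reward.

## References

- P. Auer, P. Gajane, R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- W. Chen, Y. Wang, Y. Yuan (2013). Combinatorial multi-armed bandit: general framework and applications. *ICML*.
- W. Chen, L. Wang, H. Zhao, K. Zheng (2021). Combinatorial semi-bandit in the non-stationary environment. *UAI*. arXiv:2002.03580.
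- Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei (2019). A new algorithm for non-stationary contextual bandits: efficient, optimal, and parameter-free. *COLT*.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning*.
- M. Kapralov, R. Panigrahy (2011). Prediction strategies without loss. *NeurIPS*.
- T. Marinov, J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- T. Matsuoka, S. Ito, N. Ohsaka (2021). Tracking regret bounds for online submodular optimization. *AISTATS*.
- G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal, C. Quinn (2023). A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. *ICML*.
- M. Pedramfar, V. Aggarwal (2024). From linear to linearizable optimization. *NeurIPS*.
- J. Qian, C.-Y. Wei (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
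- T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, S. Ioannidis (2024). Online submodular maximization via online convex optimization. *AAAI*. arXiv:2309.04339.
- M. Streeter, D. Golovin (2008). An online algorithm for maximizing submodular functions. *NeurIPS*.
- J. Suk, A. Agarwal (2024). Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950.
- J. Suk, S. Kpotufe (2022). Tracking most significant arm switches in bandits. *COLT*.
- Y. Wang (2022). On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv:2210.05584.
- C.-Y. Wei, H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- M. Zhang (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. Preprint. (Cited from memory; no proof here relies on it.)

## A Proof of the Lower Bound

Concatenate $S$ independent draws from the prior. Conditional on the earlier pieces, the learner's behavior on the next piece is that of some randomized learner facing a fresh draw. Its expected static regret on that piece is therefore at least $\underline R$. Summing gives $\mathbb E\,\mathrm{Reg}_\alpha(S)\ge S\underline R$ on average over the prior, and hence for some environment. ∎

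## B Regret Analysis Preliminaries and Estimation Bounds

Fix the benchmark and segments of Theorem 5. By (1),
$$
m_0=1,\qquad2m_j\le m_{j+1}\le4m_j,\qquad R(m_j)\ge\sqrt{m_j},\qquad\varepsilon_j\ge2\sqrt{m_j}/\rho.\tag{2}
$$
In particular $m_n\ge2^n$, so the deposit probabilities are at most one. Also $\bar m_{H-1}=T$, so no rank exceeds $H-1$. The non-blank labels have total probability $(H+1)\rho+1/2\le1$. Finally, $H\le\min\{T,\iota\}$.

**Virtual runs.** Draw all outcomes, labels, betting coins and variables $B^n_{t,j}$ in advance, independently. For $u\in[T]$ and $j<H$, define the window $I(u,j)=[u,u+\bar m_j)\cap[T]$.

- The *virtual incumbent* $(u,j)$ is a copy of $\mathsf B(\bar m_j)$ trained at every round of this window labeled train-$\circ$.
- The *virtual replay* $(u,j)$ is defined likewise, with the label train-$j$.

Each has its own independent seed and receives the feedback $o(a_t,\omega_t)$ for its held action $a_t$.

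Let $\mathcal G$ be the $\sigma$-field generated by the outcomes, labels and seeds. All virtual runs are $\mathcal G$-measurable, and the deposits are independent of $\mathcal G$. Every actual copy agrees with its virtual run until it is removed.

Consider a virtual incumbent with actions $a_t^\circ$, and a virtual replay $(u,j)$ with actions $a_t$ that starts in the incumbent's window. On their common rounds, put
$$
z_t=f_t(a_t)-f_t(a_t^\circ),\qquad
\hat z_t=\frac{\mathbf 1\{\text{train-}j\}\,r(a_t,\omega_t)-\mathbf 1\{\text{train-}\circ\}\,r(a_t^\circ,\omega_t)}{\rho},
$$
$$
Z_t=\sum_{s=u}^t\hat z_s,\qquad x_t=\min\{1,\max\{Z_{t-1},0\}/g_j\}.
$$
While the replay is live, $Z_t$ and $x_t$ are its actual score and betting probability. Let $\bar f_t$ be the conditional mean of $f_t(A_t)$ given the seeds and all earlier rounds. Step 2 of Algorithm 1 gives
$$
\bar f_t=f_t(a_t^\circ)+\sum_{\text{live replays}}(\rho+\theta x_t)z_t.\tag{3}
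$$

**Lemma 6.** *With probability at least $1-10T^5\delta_0$, the following all hold. Call this event $\mathcal E_1$.*

*(a) For every virtual incumbent or replay $(u,j)$, and every $v\in I(u,j)$ such that $[u,v]$ lies in one segment,*
$$\sum_{t=u}^v(b_t-f_t(a_t))\le\varepsilon_j.$$

*(b) For every pair as above and every common round $v$,*
$$\Big|\sum_{t=u}^v(\hat z_t-z_t)\Big|\le\varepsilon_j,\qquad\Big|\sum_{t=u}^vx_t(\hat z_t-z_t)\Big|\le\varepsilon_j.$$

*(c) For every $(u,n)$, we have $\sum_{t\in I(u,n)}\sum_{j\le n}2^jB^n_{t,j}\le3\iota2^n$.*

*(d) $\sum_t(\bar f_t-f_t(A_t))\le\sqrt{T\iota}$.*

*Proof.* We use the Azuma–Hoeffding inequality in this form: if $m$ martingale differences each lie conditionally in an interval of length $c$, their sum exceeds $c\sqrt{m\iota/2}$ with probability at most $\delta_0$.

(a) Let $d_t=b_t-f_t(a_t)$, and let $\xi_t$ indicate a training round of this run. Conditional on all labels, the training rounds are deterministic. Admissibility then gives $\sum\xi_td_t\le R(m_j)$, except with probability $\delta_0$.

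The held action is determined before the current label is drawn. Hence, without that conditioning, $(1-\xi_t/\rho)d_t$ is a martingale difference with range at most $1/\rho$. Except with probability $2\delta_0$,
$$
\sum d_t\le\frac{R(m_j)+\sqrt{m_j\iota/2}}{\rho}\le\varepsilon_j.
$$

(b) The estimate $\hat z_t$ has conditional mean $z_t$ and range at most $2/\rho$. The factor $x_t\in[0,1]$ is predictable. Both bounds follow because $\sqrt{2m_j\iota}/\rho\le\varepsilon_j$.

(c) After division by $2^n$, the sum has independent terms in $[0,1]$ and mean at most $H$. Its exponential therefore has mean at most $e^{(e-1)H}\le e^{2\iota}$. Markov's inequality gives failure probability at most $\delta_0$.

(d) This is Azuma–Hoeffding with range one.

The total failure probability is at most $(4T^2H+4T^3H^2+TH+1)\delta_0\le10T^5\delta_0$. ∎

## C Regret Analysis of the Reduction

### C.1 Replays Pay for Themselves

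Fix a block of rank $n$, and consider the end of any of its rounds. Let $Y_j$ count the tokens that have arrived at level $j$. Let $D$ be the total value of the deposits so far, where a deposit at level $j$ has value $2^j$.

**Lemma 7.** *For every $j\le n$, we have $2^jY_j\le D+\Gamma$.*

*Proof.* Let $D_j$, $w_j$ and $c_j$ count deposits, wins and collisions at level $j$. A win uses one token that arrived at that level and a collision uses two, so $w_j+2c_j\le Y_j$. Since $Y_{j+1}=D_{j+1}+w_j+c_j$,
$$
2^{j+1}Y_{j+1}\le2^{j+1}D_{j+1}+2^jw_j+2^jY_j.
$$
Iterate from $Y_0=D_0$, using $D=\sum2^jD_j$ and $\Gamma=\sum2^jw_j$. ∎

**Lemma 8.** *On $\mathcal E_1$, every block $\mathcal B$ of rank $n$ with final winnings $\Gamma$ satisfies*
$$
\sum_{t\in\mathcal B}\big(f_t(a_t^\circ)-\bar f_t\big)\le6\iota\varepsilon_n-2\varepsilon_0\Gamma.
$$

*Proof.* Consider a level-$j$ replay that is live on rounds $u,\dots,v$. At the start of each of these rounds its score lies in $(-3Hg_j,g_j)$. By Lemma 6(b) and (2),
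$$
\sum z_t\ge Z_v-\varepsilon_j\ge-3Hg_j-1/\rho-\varepsilon_j\ge-4Hg_j.
$$

Let $\psi(z)=\max\{z,0\}^2/(2g_j)$. Its derivative is $1/g_j$-Lipschitz, and $x_t=\psi'(Z_{t-1})$. Thus
$$
\psi(Z_t)-\psi(Z_{t-1})\le x_t\hat z_t+\frac{\hat z_t^2}{2g_j}.
$$
The last terms sum to at most $m_j/(2g_j\rho^2)\le\varepsilon_j$ by (2). A winning replay has $\psi(Z_v)\ge g_j/2$. Lemma 6(b) therefore gives
$$
\sum x_tz_t\ge\frac{g_j}2\mathbf 1\{\text{win}\}-2\varepsilon_j.
$$
Substituting the values of $\rho$, $\theta$ and $g_j$,
$$
\sum(\rho+\theta x_t)z_t\ge4\varepsilon_j\mathbf 1\{\text{win}\}-\frac{2\varepsilon_j}H.
$$

At most $Y_j$ replays are launched at level $j$. By (3) and Lemma 7,
$$
\sum_{t\in\mathcal B}\big(\bar f_t-f_t(a_t^\circ)\big)\ge4\varepsilon_0\Gamma-\frac{2\varepsilon_0}H\sum_{j\le n}2^jY_j\ge2\varepsilon_0(\Gamma-D).
$$
Finally, $D\le3\iota2^n$ by Lemma 6(c). ∎

This lemma does not use admissibility, so it also covers replays that cross a segment boundary.

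### C.2 Rises in the Incumbent's Regret Produce Tokens

Fix a virtual incumbent $(u_0,n)$. For intervals in its window, write
$$
W[u,v]=\sum_{t=u}^v\big(b_t-f_t(a_t^\circ)\big).
$$
Each term lies in $[-1,1]$. Put $h_j=(j+1)g_j$.

**Definition 2.** A **$j$-climb** is an interval $[u,v]$ that lies in the window and in one segment, has $W[u,v]\ge h_j$, and is minimal under inclusion with these properties.

By minimality, every proper prefix and proper suffix of a $j$-climb has sum below $h_j$. Every nonempty prefix therefore has positive sum. Subtracting two prefix sums gives
$$
W[s,t]>-h_j\quad\text{for every subinterval }[s,t]\text{ of a }j\text{-climb}.\tag{4}
$$

**Lemma 9.** *For $j\le n$, each $j$-climb $I$ has a $\mathcal G$-measurable set $\mathcal K(I)\subseteq I\times\{0,\dots,j\}$ with these properties.*

*(i) $\sum_{(t,i)\in\mathcal K(I)}2^{-i}\ge2^{-j}m_j/4$.*

*(ii) Suppose that $\mathcal E_1$ holds, that a block of rank $n$ starts at $u_0$ and contains $I$, and that $B^n_{t,i}=1$ for some $(t,i)\in\mathcal K(I)$. Then a token arrives at level $j$ at the end of some round of $I$.*

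*Proof.* We use induction on $j$. Write $I=[u,v]$.

*Slow climbs.* If $j=0$ or $|I|>m_{j-1}$, take $\mathcal K(I)=I\times\{j\}$. Then $|I|\ge m_j/4$ by (2), which gives (i). Property (ii) is immediate.

*Fast climbs.* Suppose $j\ge1$ and $|I|\le m_{j-1}$. Abbreviate $h=h_{j-1}$, $g=g_{j-1}$ and $\varepsilon=\varepsilon_{j-1}$. Then $h_j=2h+2g\le2Hg$.

Let $v_1$ be the first round with $W[u,v_1]\ge h$, and let $v_2$ be the first with $W[u,v_2]\ge2h+1$. Since $W[u,v_1]<h+1$, both $[u,v_1]$ and $[v_1+1,v_2]$ have sum at least $h$. They therefore contain $(j-1)$-climbs $I_1$ and $I_2$, which we select by a fixed rule.

Take $\mathcal K(I)=\mathcal K(I_1)\cup\mathcal K(I_2)$. The union is disjoint, so the sum in (i) is at least
$$
2\cdot2^{-(j-1)}m_{j-1}/4=2^{-j}m_{j-1}\ge2^{-j}m_j/4.
$$

For (ii), the induction hypothesis gives a token at level $j-1$ at the end of some round $s\in[u,v_2]$. Since $W[u,s]<2h+2$,
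$$
W[s+1,v]>2g-2.\tag{5}
$$
In particular $s<v$. If this token causes a collision, we are done. Otherwise it launches a replay starting at $s+1$. If that replay is removed by a collision by the end of round $v$, we are again done.

In the remaining case, Lemma 6(a,b) gives, for the virtual score and all $t\in[s+1,v]$,
$$
Z_t\ge W[s+1,t]-2\varepsilon.
$$
By (4), $Z_t>-2Hg-2\varepsilon>-3Hg$, so the replay is not removed for a low score. It does not run out of time, because $v-s<|I|\le\bar m_{j-1}$. By (5), $Z_v>2g-2-2\varepsilon\ge g$. The replay therefore wins by round $v$ and sends a token to level $j$. ∎

### C.3 Bounding the Regret of a Block

**Lemma 10.** *There is an event $\mathcal E_2$ of probability at least $1-TH^2\delta_0$ such that, on $\mathcal E_1\cap\mathcal E_2$, for all $j\le n$, every block of rank $n$ contains at most*
$$q=\lceil160\,\iota\,m_n/m_j\rceil$$
*disjoint $j$-climbs.*

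*Proof.* Fix $(u_0,n,j)$ and condition on $\mathcal G$. Select disjoint $j$-climbs $I_1,I_2,\dots$ from left to right in the window, always taking the earliest possible right endpoint. This greedy rule maximizes the number of disjoint climbs in every initial part of the window. If it produces fewer than $q$ climbs, there is nothing to prove.

Call a climb $I$ *hit* if $B^n_{t,i}=1$ for some $(t,i)\in\mathcal K(I)$. By Lemma 9(i), the means of these variables sum to at least
$$
\mu=\frac{2^{n-j}m_j}{4m_n}\le\frac14.
$$
The deposits are independent of $\mathcal G$, and the sets $\mathcal K(I_1),\dots,\mathcal K(I_q)$ are disjoint. So these climbs are hit independently, each with probability at least $1-e^{-\mu}\ge\mu/2$.

The number of hits has mean at least $q\mu/2\ge20\iota2^{n-j}$. By the Chernoff bound, it is at least $10\iota2^{n-j}$, except with probability $e^{-20\iota/8}\le\delta_0$. Let $\mathcal E_2$ be the event that no such failure occurs for any $(u_0,n,j)$.

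Now work on $\mathcal E_1\cap\mathcal E_2$, and suppose the actual block reaches the last round of $I_q$. At the end of that round, Lemmas 7 and 9(ii) give
$$
D+\Gamma\ge2^jY_j\ge10\iota2^n.
$$
Since $D\le3\iota2^n$, we have $\Gamma\ge7\iota2^n$, and the block ends. It therefore contains at most $q$ disjoint $j$-climbs. ∎

**Lemma 11.** *On $\mathcal E_1\cap\mathcal E_2$, a block $\mathcal B$ of rank $n$ that meets $s$ segments satisfies*
$$
\sum_{t\in\mathcal B}(b_t-\bar f_t)\le O(H^5\iota^{3/2})\cdot s\,R(m_n/s).
$$

*Proof.* We have $1\le s\le m_n$. Let $j\le n$ be the least level with $m_j\ge m_n/s$. Then $R(m_j)\le2R(m_n/s)$, and the number $q$ in Lemma 10 is at most $161\iota s$.

If an interval inside one segment has sum at least $i(h_j+1)$, it contains $i$ disjoint $j$-climbs. To see this, cut it each time the sum since the previous cut first reaches $h_j$. Each piece cut off has sum in $[h_j,h_j+1)$ and contains a climb.

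Apply this to the $s$ intersections of $\mathcal B$ with segments. Lemma 10 gives
$$
\sum_{t\in\mathcal B}\big(b_t-f_t(a_t^\circ)\big)\le(h_j+1)(q+s).
$$
Here $h_j\le16H^2\varepsilon_j=O(H^5\sqrt\iota)\,R(m_n/s)$. Lemma 8 adds at most $6\iota\varepsilon_n=O(H^3\iota^{3/2})R(m_n)$, and $R(m_n)\le sR(m_n/s)$ by (1). ∎

### C.4 Summing Regret over Episodes: Proof of Theorem 5

Work on $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-11T^5\delta_0\ge1-\delta$.

**Episodes that pay for themselves.** Suppose an episode lies inside one segment and ends with an alarm at rank $n$. Apply Lemma 6(a) to each incumbent and Lemma 8 to each block:
$$
\sum_{t\in\text{episode}}(b_t-\bar f_t)\le\sum_{i=0}^n(1+6\iota)\varepsilon_i-2\varepsilon_0\cdot7\iota2^n\le14\iota\varepsilon_n-14\iota\varepsilon_n=0.
$$

**The remaining episodes.** Each of these crosses a segment boundary or is the last episode. There are at most $S$ of them, and each has at most $H$ blocks. For such a block $\mathcal B$ of rank $n$, write $m_{\mathcal B}=m_n$, and let $s_{\mathcal B}$ be the number of segments it meets. Then
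$$
S':=\sum_{\mathcal B}s_{\mathcal B}\le HS+S-1\le2HS.
$$

An episode that reaches rank $n\ge1$ has length at least $\lfloor m_{n-1}\rfloor+1\ge m_n/4$. The bound $m_n/4$ is trivial for $n=0$. Since $\sum_{i\le n}m_i\le2m_n$, it follows that $\sum_{\mathcal B}m_{\mathcal B}\le8T$.

By (1), the map $x\mapsto xR(8T/x)$ is nondecreasing. Jensen's inequality and (1) now give
$$
\sum_{\mathcal B}s_{\mathcal B}R\Big(\frac{m_{\mathcal B}}{s_{\mathcal B}}\Big)\le S'R\Big(\frac{8T}{S'}\Big)\le2HS\,R\Big(\frac{4T}{HS}\Big)\le8\sqrt H\,S\,R(T/S).
$$

By Lemma 11 and $H\le\iota$, we get $\sum_t(b_t-\bar f_t)\le O(\iota^7)\,SR(T/S)$. Lemma 6(d) adds at most $\sqrt{T\iota}\le\sqrt\iota\,SR(T/S)$. Since $\iota=O(\log(T/\delta))$, the theorem follows. ∎

## D Proofs of the Upper Bounds in Section 4

### D.1 Proof of Theorem 3

Choose a partition and actions $a^{(1)},\dots,a^{(S)}$ that attain the maximum in $\mathrm{Reg}_\alpha(S)$. They are deterministic, because the functions $f_t$ are. Put $b_t=\alpha f_t(a^{(s)})$ for $t\in I_s$.

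Any deterministic subsequence of rounds is itself an environment, so each $I_s$ is admissible. Apply Theorem 5. ∎

We also record two deterministic bounds:
$$
\mathrm{DReg}_\alpha\le\mathrm{Reg}_\alpha(\tilde L)+\tilde L\,R(T/\tilde L),\qquad
\mathrm{DReg}_\alpha\le\mathrm{Reg}_\alpha(S)+4V_TT/S.\tag{6}
$$
The first follows from the definition of $\tilde L$ and Jensen's inequality. For the second, use $S$ intervals of length at most $2T/S$. On each interval $I$, the best action of its first round is within $2V_I$ of optimal throughout.

### D.2 Proof of Theorem 2

We use the online greedy method of Streeter and Golovin (2008) and prove the high-probability bound that we need. Put
$$
\ell=\ln(4kK/\delta_0),\qquad\eta=(K\ell/m)^{1/3},\qquad R(m)=7k\eta m=7k(K\ell)^{1/3}m^{2/3}.
$$
If $k\eta>1$, then $R(m)>m$ and any learner suffices. Assume $k\eta\le1$.

**The base learner.** For each $i\in[k]$, maintain a distribution $p_{t,i}(x)\propto\exp(\eta\sum_{s<t}y_{s,i}(x))$ on $[K]$. Draw one item from each distribution, independently, and let $G_{t,i}$ be the set of the first $i$ draws.

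- With probability $1-k\eta$, play $G_{t,k}$.
- Otherwise draw $(i,x)$ uniformly from $[k]\times[K]$, play $G_{t,i-1}\cup\{x\}$, and set $y_{t,i}(x)$ equal to the reward.

All other entries of $y_t$ are zero.

**Regret of each distribution.** Let $\mathbb E_t$ denote expectation given the earlier rounds. All sums below run over $t\le m'$. Define
$$
u_{t,i}(x)=\mathbb E_tf_t(G_{t,i-1}\cup\{x\}),\qquad F_{t,i}=\mathbb E_tf_t(G_{t,i}),\qquad\Phi_i=\sum_tF_{t,i}.
$$
For $i\ge1$, independence of the draws gives $F_{t,i}=\langle p_{t,i},u_{t,i}\rangle$. Also $\mathbb E_ty_{t,i}(x)=\nu u_{t,i}(x)$, where $\nu=\eta/K$. Since $y_{t,i}(x)\in[0,1]$ and $\eta\le1$,
$$
\mathbb E_te^{-\eta y_{t,i}(x)}\le e^{-(\eta-\eta^2)\nu u_{t,i}(x)},\qquad
\mathbb E_t\sum_xp_{t,i}(x)e^{\eta y_{t,i}(x)}\le e^{(\eta+\eta^2)\nu F_{t,i}}.
$$

Apply Markov's inequality to the corresponding product supermartingales. Except with probability $(kK+k)e^{-\ell}$, for all $i$ and $x$,
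$$
\eta\sum_ty_{t,i}(x)\ge(\eta-\eta^2)\nu\sum_tu_{t,i}(x)-\ell,
$$
$$
\ln\Big(\frac1K\sum_{x'}e^{\eta\sum_ty_{t,i}(x')}\Big)\le(\eta+\eta^2)\nu\Phi_i+\ell.
$$
Combining these and using $\ln K\le\ell$,
$$
\sum_tu_{t,i}(x)-\Phi_i\le2\eta m+\frac{3\ell}{\eta\nu}=5\eta m.\tag{7}
$$

**The greedy recursion.** Fix a comparator $a$. By monotonicity we may assume $|a|=k$. Put $\Phi^*=\sum_tf_t(a)$. Monotonicity and submodularity give
$$
f_t(a)\le F_{t,i-1}+\sum_{x\in a}\big(u_{t,i}(x)-F_{t,i-1}\big).
$$
Summing over $t$ and using (7),
$$
\Phi^*-\Phi_i\le(1-1/k)(\Phi^*-\Phi_{i-1})+5\eta m.
$$
Since $\Phi_0\ge0$, iteration gives $\alpha\Phi^*-\Phi_k\le5k\eta m$.

The conditional mean value of the played set is at least $F_{t,k}-k\eta$. Except with probability $e^{-\ell}$, Azuma–Hoeffding bounds the remaining fluctuation by $\sqrt{m\ell}\le\eta m$. The static $\alpha$-regret is thus at most $R(m)$, with failure probability at most $(kK+k+1)e^{-\ell}\le\delta_0$.

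Theorem 3, run with $\delta/T$, gives the switching bound for all $S$. The dynamic bounds follow from (6), taking $S=\max\{1,\lceil(V_TT^{1/3}/(kK^{1/3}))^{3/4}\rceil\}\le T$ in the second inequality. ∎

### D.3 Proof of Theorem 4

Take $b_t=\alpha\max_af_t(a)$. Suppose that on any $m'\le m$ fixed rounds of any interval $I$, with probability at least $1-\delta_0$, the learner $\mathsf B(m)$ has regret against $b$ at most
$$
Cm^p+C'm'V_I,\tag{8}
$$
where $C\ge1$ and $1/2\le p<1$.

With $R(m)=2Cm^p$, an interval is then admissible whenever $C'V_I\le C|I|^{p-1}$, because $m'|I|^{p-1}\le m^p$. Stationary pieces qualify, so Theorem 5 gives the bound $\tilde O(CL^{1-p}T^p)$.

For the variation bound, let $S_0$ be the least positive integer with $S_0^{2-p}\ge(C'V_T/C)(2T)^{1-p}$. If $S_0\ge T$, partition $[T]$ into single rounds. Otherwise, cut it into $S_0$ intervals of length at most $2T/S_0$. Then scan from the left, and cut again whenever the next round would raise the current interval's variation above $V_T/S_0$.

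This produces at most $2S_0$ intervals, all admissible. Theorem 5 gives
$$
\mathrm{DReg}_\alpha\le\tilde O\Big(CT^p+(CT)^{\frac1{2-p}}(C'V_T)^{\frac{1-p}{2-p}}\Big).
$$
Running with $\delta/2$ gives both bounds together. It remains to verify (8).

**(a)** Put $\ell=\ln(2N/\delta_0)$ and $\eta=(N\ell/(\beta m))^{1/3}$. If $\eta>1$, the regret is at most $m\le\beta\eta m$. Otherwise, answer each offline query with the average of $\lceil\ell/\eta^2\rceil$ plays, and then commit to the output.

Exploration takes at most $2N\ell/\eta^2=2\beta\eta m$ rounds. By Hoeffding's inequality, with probability at least $1-\delta_0$, all completed answers are within $\eta+V_I$ of $f_t$, for every $t\in I$. Each committed round then costs at most $\beta(\eta+V_I)$. So (8) holds with
$$p=2/3,\qquad C=3(\beta^2N\ell)^{1/3},\qquad C'=\beta.$$

**(b)** Use the optimistic rule of Chen et al. (2013), with $\ell=\ln(2KT/\delta_0)$. If coordinate $i$ has been observed $n_i\ge1$ times with average $\hat\mu_i$, set $U_i=\min\{1,\hat\mu_i+\sqrt{\ell/n_i}\}$. If it has not been observed, set $U_i=1$. Play the oracle's answer $a$ for $U$.

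Apply Azuma–Hoeffding to the successive observations of each coordinate, with a union bound over coordinates and counts. With probability at least $1-\delta_0$, at every round,
$$
\mu_{t,i}-V_I\le U_i\le\mu_{t,i}+V_I+2\sqrt{\ell/\max\{n_i,1\}}.
$$
Monotonicity, the Lipschitz condition and the oracle guarantee give
$$
b_t\le F(a,U)+\beta kV_I\le f_t(a)+2\beta kV_I+2\beta\sum_{i\in a}\sqrt{\ell/\max\{n_i,1\}}.
$$

A coordinate observed $M_i$ times in total contributes at most $3\sqrt{\ell M_i}$ to the last sum over all rounds. Since $\sum_iM_i\le km$, Cauchy–Schwarz shows that (8) holds with
$$p=1/2,\qquad C=6\beta\sqrt{kK\ell},\qquad C'=2\beta k.$$

Substituting these values proves both parts. ∎

## E Additional Related Work

**Replays.** Randomly scheduled re-exploration at several scales goes back to Auer et al. (2019) and Chen et al. (2019). Suk and Kpotufe (2022) used it to track significant shifts, and Suk and Agarwal (2024) adapted it to learners that pay for exploration. Our climbs play the role of the bad segments in those analyses.

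**Black-box reductions.** Our doubling blocks follow Wei and Luo (2021), whose base learner must supply an optimistic estimate of the optimal reward. Wang (2022) derives dynamic regret bounds from high-probability static guarantees, for exact regret and in terms of reward variation. Theorem 5 allows approximate benchmarks and arbitrary variation within a segment.

**Adversarial $K$-armed bandits.** Qian and Wei (2026) use negative static regret to pay for exploration, obtaining simultaneous static and dynamic guarantees for deterministic losses. Zhang (2026) obtains $\tilde O(\sqrt{SKT})$ switching regret for unknown $S$ against an oblivious adversary. That algorithm raises the learning rate of a fixed-share learner once local subroutines have gained enough over it. The principle of financing adaptation with gains is due to these works, and we do not claim the $K$-armed case of Theorem 3 as new. Our contribution is the token mechanism and its analysis, which need only a static guarantee and no access to the base learner's internal state.

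**Betting against a baseline.** Our betting probability is a simple version of rules that lose little to a baseline while profiting from a better alternative (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011).
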